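# Selective inference without adjusting for cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact selective inference after the Lasso treats the penalty as fixed, although it is usually chosen by cross-validation. Existing remedies add the tuning step to the conditioning event. We show that this adjustment becomes unnecessary as the selected model grows. We measure the error by the total variation distance between the uniform law and the law of an unadjusted pivot, conditional on the chosen penalty and model, and averaged over the selected variables.

For the Lasso with a randomized response, this error is $O(\sqrt{\log L/m})$ for every design, every mean and every rule that chooses among $L$ penalties, where $m$ is the effective size of the selected model. The randomization may vanish, and $m^{-1/2}$ is the sharp threshold for its standard deviation: below it, some tuning rule makes almost all intervals miss.

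Our main theorem shows that ordinary $K$-fold cross-validation needs no randomization at all. It assumes a sparse eigenvalue condition and three conditions on the fitted paths. We verify these for sparse regression with a Gaussian design, allowing $p$ to be any power of $n$.

## 1. Introduction

*Selective inference* for the Lasso is exact when the penalty is fixed before the data are seen. Lee et al. (2016) condition on the active set and its signs, and obtain a truncated Gaussian pivot for each selected coefficient. In applications the penalty is chosen by cross-validation (CV), and the same pivots are often used as if it had been fixed. We call these the *unadjusted* pivots.

The evidence about them is mixed. Markovic, Xia and Taylor (2017) show by simulation that they are not uniform under a global null. For fixed $p$, they develop a correction that adds Gaussian noise to the CV curve and conditions on its minimizer. Yet in their largest experiment, with $p=1000$ and 30 signals, they find that the correction makes little difference, and they omit it. Taylor and Tibshirani (2018) also observe both behaviors and leave the explanation open.

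Other work computes the correction, through quadratic constraints (Loftus, 2015), line searches (Duy and Takeuchi, 2022; Katsuoka et al., 2026), transport maps (Liu and Panigrahi, 2025) or pseudo-marginal sampling (He and Liu, 2026). General bounds based on stability or leakage (Zrnic and Jordan, 2023; Banerjee, 2026) are useful when a choice reveals little about the data, whereas the CV choice is a function of the data. Nor does a law of large numbers settle the question: Ota (2026) shows that, even at a fixed penalty, the proportion of selective intervals that cover can remain random in the limit. We know of no earlier general guarantee for unadjusted pivots when the chosen penalty remains random and dependent on the data.

We prove three results.

1. **Arbitrary tuning with randomization.** For the randomized Lasso, every tuning rule can be ignored once the effective model size $m$ is much larger than $\log L$. The bound holds in finite samples for every design, and the randomization may tend to zero.

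2. **Ordinary cross-validation.** For the non-randomized Lasso tuned by non-randomized $K$-fold CV, the unadjusted pivots are asymptotically uniform for most selected variables, conditional on both the penalty and the model. We do not require CV to settle on a single grid point.

3. **A rule that cannot be ignored.** There is a well-conditioned design on which CV can be ignored, while another rule on the same grid drives the proportion of non-covering intervals to one. This example also shows that the noise threshold in the first result is sharp.

The common mechanism is that an average of selective errors is the Gaussian divergence of a vector field of length $O(m^{-1/2})$. It is therefore nearly uncorrelated with any choice whose decision boundaries have Gaussian area $o(\sqrt m)$. This parallels the opposition between noise sensitivity and noise stability in Benjamini, Kalai and Schramm (1999). Most of the work lies in controlling the boundaries of CV, which consist of exponentially many quadratic pieces.

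### 1.1. Outline

Section 2 sets up the framework. Section 3 treats arbitrary rules under randomization, Section 4 treats ordinary cross-validation, and Section 5 gives the lower bound. All proofs are in Appendix A.

## 2. General framework

Let $y\sim\mathcal N(\mu,I_n)$, with $\mu$ arbitrary and the known noise variance scaled to one. We write $|\cdot|$ for the Euclidean norm of a vector and the size of a set. The framework has three ingredients.

- *Selection procedures* $l=1,\dots,L$. Each partitions $\mathbb R^n$, up to a null set, into finitely many open convex *cells*.

  **Example:** The cells of the Lasso at penalty $\lambda_l$ are indexed by the active set and its signs. Forward stepwise regression with $l$ steps is another example.

- *Targets.* Each cell $Q$ carries unit vectors $u_j$, $j\in E$, with statistics $T_j=u_j^\top y$ and targets $\theta_j=u_j^\top\mu$. Let $\kappa$ be the largest eigenvalue of $(u_i^\top u_j)_{i,j\in E}$, with $\kappa=1$ if $E$ is empty. We call $|E|/\kappa$ the *effective size* of the model.

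  **Example:** For the Lasso, $E$ is the active set and $u_j\propto X_E(X_E^\top X_E)^{-1}e_j$. The targets are the standardized projection coefficients, and $\kappa$ is at most the condition number of $X_E^\top X_E$.

- A *tuning rule* $\hat l\in\{1,\dots,L\}$. The analyst reports $\hat l$ and the cell $\widehat Q$ selected by procedure $\hat l$.

### 2.1. Unadjusted pivots

For $y\in Q$, let $I_j=\{t:y+(t-T_j)u_j\in Q\}$. The pivot $U_j$ is the distribution function of $\mathcal N(\theta_j,1)$ truncated to $I_j$, evaluated at $T_j$. If $\hat l$ is constant, $U_j$ is uniform given $\widehat Q$. In general, define

$$
d_j=d_{\rm TV}\big(\mathrm{Law}(U_j\mid \hat l,\widehat Q),\ \mathrm{Unif}(0,1)\big),
\qquad
\mathcal E(m)=\mathbb E\bigg[\frac{1\{|E|\ge m\kappa\}}{|E|}\sum_{j\in E}d_j\bigg].
$$

The conditional coverage of the $j$th unadjusted interval differs from its nominal level by at most $d_j$, at every level. In particular, if FCP is the proportion of level $1-\alpha$ intervals that miss, then

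$$\big|\mathbb E[1\{|E|\ge m\kappa\}(\mathrm{FCP}-\alpha)]\big|\le\mathcal E(m).$$

Averaging over $j$ is unavoidable for general rules, since a rule can inspect a single $T_j$.

For each $(l,Q,j)$, choose a Borel set $\mathcal B\subset[0,1]$ on which the conditional law of $U_j$ exceeds the uniform law by $d_j$. Put $\psi_j=1\{U_j\in\mathcal B\}-\mathrm{Leb}(\mathcal B)$, and on the cell $Q$ of procedure $l$ set

$$F_l=\frac{1\{|E|\ge m\kappa\}}{|E|}\sum_{j\in E}\psi_j.\tag{1}$$

Then $|F_l|\le1$ and $\mathcal E(m)=\mathbb E F_{\hat l}$.

By a *test function* we mean a bounded, locally Lipschitz function whose gradient grows at most linearly.

**Lemma 1 (Selective errors are divergences of short fields).** *Let $F_l$ have the form (1), where $\psi_j=\psi_j(T_j,I_j)$ is any function bounded by one that has mean zero under each truncated law. There is a vector field $V_l$ with $|V_l|\le\sqrt{\pi/(2m)}$ such that*

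$$\mathbb E[F_lf]=\mathbb E[V_l\cdot\nabla f]$$

*for every test function $f$. On each cell, $V_l$ depends only on $(T_j,I_j)_{j\in E}$.*

## 3. Inference after arbitrary tuning with randomization

Let $\tilde y=y+\varepsilon z$, where $\varepsilon>0$ and $z\sim\mathcal N(0,I_n)$ is independent of $y$. The tuning rules below may also use independent randomness, such as a random assignment to folds.

**Theorem 1 (Any tuning rule can be ignored after randomization).**

*(a) If $\hat l$ is any function of $\tilde y$, and the model and pivots are computed from $y$, then*

$$\mathcal E(m)\le\frac1\varepsilon\sqrt{\frac{\pi\log L}{m}}.$$

*(b) The same bound holds if $\hat l$ is any function of $y$, and the model and pivots are computed from $\tilde y$ with variance $1+\varepsilon^2$.*

*(c) Let $\hat l$ be any function of $y$, and compute the model and the intervals $I_j$ from $\tilde y$. Let $U_j$ be the randomized selective pivot, that is, the distribution function of $u_j^\top y$ given $u_j^\top\tilde y\in I_j$, evaluated at the observed value. Then*

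$$\mathcal E(m)\le\Big(\frac{\sqrt\pi}{\varepsilon}+\frac1{\sqrt2}\Big)\sqrt{\frac{\log L}{m}}.$$

**Remarks.**

- The theorem covers CV with any loss, the one-standard-error rule, AIC, and data-dependent stopping of forward stepwise regression.

- Part (c) concerns selection with a randomized response (Tian and Taylor, 2018). Its intervals are at most $\sqrt{1+\varepsilon^{-2}}$ times as long as the classical ones (Kivaranovic and Leeb, 2024), so the guarantee applies to informative intervals in any dimension.

- In part (b), the noise changes the Lasso fit very little. The fitted value map $\hat\mu$ is firmly nonexpansive and has divergence $|E|$. Stein's identity in $z$ therefore gives
$$\mathbb E|\hat\mu(\tilde y)-\hat\mu(y)|^2\le\varepsilon\,\mathbb E\big[z\cdot(\hat\mu(\tilde y)-\hat\mu(y))\big]=\varepsilon^2\,\mathbb E|E|.$$
If $\mathbb E|E|\asymp m$, reaching $\mathcal E(m)\le\delta$ changes the fit by $O(\delta^{-2}\log L)$ in expected squared norm, however large the model is.

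## 4. Inference after cross-validated Lasso

### 4.1. $K$-fold cross-validation

Fix $X\in\mathbb R^{n\times p}$ with $p\ge3$, and fix $K\ge2$ folds. Let $X^k$ and $y^k$ be obtained by setting the rows outside fold $k$ to zero. Put $X^{-k}=X-X^k$. The index $k=0$ refers to the final fit, so $X^{-0}=X$. For deterministic penalties $\lambda_{kl}>0$, define

$$
\hat\beta^{-k}(l)=\arg\min_\beta\ \tfrac12|y-X^{-k}\beta|^2+\lambda_{kl}\|\beta\|_1,
\qquad
Err(l)=\sum_{k=1}^K|y^k-X^k\hat\beta^{-k}(l)|^2 .
$$

The rule $\hat l$ is the smallest minimizer of $Err$, and the pivots are those of Lee et al. (2016) for $\hat\beta^{-0}(\hat l)$. Markovic, Xia and Taylor (2017) take $\lambda_{kl}=\lambda_l$ for all $k$. Dividing the loss by the sample size, as `glmnet` does, multiplies the final penalty by $K/(K-1)$. Both conventions are covered.

Write $\rho^k(l)=(X^{-k})^\top(y-X^{-k}\hat\beta^{-k}(l))$, and define the *slack*

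$$\Delta_j^k(l)=|\hat\beta_j^{-k}(l)|+|\rho_j^k(l)|-\lambda_{kl}.$$

For an active variable, the slack is the size of its coefficient. For an inactive variable, it is minus the distance of its residual correlation from the entry threshold.

### 4.2. Validity of the unadjusted pivots

Fix $\kappa_0\ge1$ and an integer $r\ge1$. We make two assumptions.

- **General position assumption:** The columns of each $X^{-k}$ are in general position. Each Lasso solution is then unique, continuous and piecewise affine in $y$, its active columns are linearly independent, and almost surely no slack vanishes (see Tibshirani, 2013).

- **Design assumption:** There is a symmetric $\Sigma$ with eigenvalues in $[\kappa_0^{-1},\kappa_0]$ such that
$$\big|K|X^k\alpha|^2-\alpha^\top\Sigma\alpha\big|\le\eta_0|\alpha|^2$$
for $1\le k\le K$ and all $\alpha$ with at most $r+1$ nonzero entries. Here $\eta_0>0$ is a small constant depending only on $K$ and $\kappa_0$.

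With equal folds, the design assumption holds with high probability for independent $\mathcal N(0,\Sigma/n)$ rows once $r\log p$ is a small enough multiple of $n$.

Let $W\subset\{1,\dots,L\}$ be a nonrandom, nonempty window of grid points, and let $\tau>0$. Neither is used by the procedure, and both may depend on $\mu$ and $X$. Let $\mathcal G$ be the event on which:

1. $\hat l\in W$;
2. at most $r$ variables $j$ have $\Delta_j^k(l)\ge-(\log p)^{-1/2}$ for some $k\ge0$ and $l\in W$;
3. $|\Delta_j^k(l)-\Delta_j^k(l')|\le\tau$ for all $j$, all $k\ge1$ and all $l,l'\in W$.

**Theorem 2 (Ordinary cross-validation can be ignored).** *Under the two assumptions above, for every $\mu$ and every $m\ge1$,*

$$
\mathcal E(m)\le3\,\mathbb P(\mathcal G^c)+C\bigg\{\frac{|W|\log^2(p|W|)}{\tau\sqrt m}+r\big(\tau\sqrt{\log p}\big)^K+\frac1p\bigg\},
$$

*where $C$ depends only on $K$ and $\kappa_0$.*

**Remarks.**

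- Suppose $r\approx m$ and ignore logarithms. The braces tend to zero when $|W|m^{-1/2}\ll\tau\ll m^{-1/K}$. For $K\ge3$, the choice $\hat l$ may thus be spread over polynomially many grid points. No linear model, minimum signal strength or irrepresentable condition is assumed.

- The proof uses perturbations of $y$ that translate each training path over $W$ without changing its shape. Along them, all differences of CV errors are affine, so CV partitions the space into convex polyhedra. These perturbations can produce any motion of the final least squares estimate, unless some variable is near its threshold in all $K$ training fits at once. The term with $\tau^K$ bounds the probability of that coincidence.

### 4.3. Sparse regression with a Gaussian design

We now verify all the conditions in a standard model. Fix $K\ge5$ and use equal folds. Let $X$ have independent $\mathcal N(0,1/n)$ entries and let $\mu=X\beta$. Suppose $\beta$ has at most $s$ nonzero entries, of which at least $s/2$ exceed $4\sqrt{\log p}$ in absolute value. The other nonzero entries are arbitrary. Let

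$$s=n^{a+o(1)},\qquad p=n^{b+o(1)},\qquad 0<a<\min\Big\{b,\frac K{K+4}\Big\},\qquad \gamma=\min\Big\{\frac14,\frac{1-a}{4a}\Big\}.$$

The training penalties are all the integer powers of $1+s^{-g}$ in $[1/n,n]$. The final penalty is $K/(K-1)$ times the chosen one.

**Corollary 1 (Unadjusted inference in high dimensions).** *Suppose $1/K<g<1/2+\gamma-1/K$. There is $c>0$ such that, with probability tending to one over $X$, the following hold conditionally on $X$:*

$$\mathbb P(|E|/\kappa\ge s/4)\ge1-n^{-c},\qquad \mathcal E(s/4)\le n^{-c}.$$

Since $\gamma>1/K$, the range always includes grids finer than $s^{-1/2}$, the scale on which one expects the CV choice to fluctuate. For ten folds, $s$ may be almost as large as $n^{5/7}$.

## 5. A tuning rule that cannot be ignored

A large model and a well-conditioned design are not enough on their own.

**Theorem 3 (Sharpness).** *Fix $K\ge3$ and let $N\to\infty$ through powers of four. There are linear models with $p=N+\sqrt N$ and with the eigenvalues of $X^\top X$ in $[1/3,3]$ that have the following properties. Take $\lambda_{kl}=\lambda_l=1+l/\sqrt N$ for $l\le L$, where $L\to\infty$ and $L\le N^{1/20}$. With probability tending to one, all $L$ Lasso models have effective size at least $N/9$. Moreover:*

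*(a) If $\varepsilon\ge0$ and $\varepsilon\sqrt{NL}\to0$, there is a rule based on $y+\varepsilon z$ for which the unadjusted equal-tailed intervals computed from $y$ satisfy $\mathrm{FCP}\to1$ in probability, at every fixed level.*

*(b) For ordinary $K$-fold CV, with the folds given in the construction, $\mathcal E(N/9)\to0$.*

Since $L$ may grow arbitrarily slowly, part (a) and Theorem 1(a) identify $\varepsilon\asymp m^{-1/2}$ as the noise level at which every tuning rule becomes harmless.

## 6. Conclusion

The cost of ignoring a tuning step decreases with the size of the selected model. This is consistent with both experiments of Markovic, Xia and Taylor (2017): the unadjusted pivots failed under a global null and worked when many variables were selected. Our constants are not sharp enough to certify those particular sample sizes.

The results assume Gaussian errors with known variance and a finite grid fixed in advance. For ordinary CV, we have verified that $\mathcal G$ is likely only in the models of Corollary 1 and Theorem 3. Minimization over a continuum of penalties remains open.

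## Appendix A. Proofs

### A.1. Proof of Lemma 1

Fix $Q$ and $j$, and condition on $y\in Q$ and on $y-T_ju_j$. Then $T_j$ has a truncated normal density $q$ on $I_j$, with distribution function $G$. Put

$$v_j(t)=-\frac1{q(t)}\int_{-\infty}^t\psi_j(x,I_j)\,q(x)\,dx .$$

The integral vanishes at both ends of $I_j$. Integration by parts gives $\mathbb E[1_Q\psi_jf]=\mathbb E[1_Qv_j(T_j)\,u_j\cdot\nabla f]$.

The integral is at most $\min\{G(t),1-G(t)\}$ in absolute value. If $t\ge\theta_j$, then $q(t+x)\le q(t)e^{-x^2/2}$ for $x\ge0$, so $1-G(t)\le q(t)\sqrt{\pi/2}$. If $t\le\theta_j$, the same bound holds for $G(t)$. Hence $|v_j|\le\sqrt{\pi/2}$.

On cells with $|E|\ge m\kappa$, take $V_l=|E|^{-1}\sum_jv_j(T_j)u_j$. Elsewhere take $V_l=0$. On the former cells, $|V_l|^2\le\kappa\pi/(2|E|)\le\pi/(2m)$. ∎

### A.2. Proof of Theorem 1

(a) The function $\pi_l(y)=\mathbb P(\hat l=l\mid y)$ is a Gaussian convolution, with $\nabla\pi_l(y)=\varepsilon^{-1}\mathbb E[z1\{\hat l=l\}\mid y]$. By Lemma 1 and the Gaussian maximal inequality, applied conditionally on $y$,

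$$
\mathcal E(m)=\sum_l\mathbb E[V_l\cdot\nabla\pi_l]=\frac1\varepsilon\mathbb E[V_{\hat l}(y)\cdot z]
\le\frac1\varepsilon\mathbb E\max_lV_l(y)\cdot z\le\frac1\varepsilon\sqrt{\frac{\pi}{2m}}\sqrt{2\log L}.
$$

(b) Put $Y=\tilde y/\sqrt{1+\varepsilon^2}$ and $z'=(\varepsilon(y-\mu)-z)/\sqrt{1+\varepsilon^2}$. These vectors are independent with identity covariance, and $z'$ is centered. Also

$$Y+\varepsilon z'=\sqrt{1+\varepsilon^2}\,y-\varepsilon^2\mu/\sqrt{1+\varepsilon^2}.$$

Thus $\hat l$ is a function of $Y+\varepsilon z'$, and (a) applies to $Y$.

(c) Define $F_l$ by (1) with the randomized pivots, and let $\bar F_l=\mathbb E[F_l\mid\tilde y]$. Each $\mathbb E[\psi_j\mid\tilde y]$ is a function of $(u_j^\top\tilde y,I_j)$ bounded by one. It has mean zero under each truncated law, because the randomized pivot is exact for fixed $l$. The argument of (b) therefore gives $\mathbb E\bar F_{\hat l}\le\varepsilon^{-1}\sqrt{\pi\log L/m}$.

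Given $\tilde y$, the difference $F_l-\bar F_l$ either vanishes or equals $|E|^{-1}\sum_jf_j(u_j^\top z')$ with $|E|\ge m\kappa$. Each $f_j$ is centered and takes values in an interval of length one. We use Theorem 1(i) of Chen, Dafnis and Paouris (2015): if $(\zeta_j)$ is a centered Gaussian vector with unit variances and covariance at most $\kappa I$, then

$$\mathbb E\prod_jg_j(\zeta_j)\le\prod_j\big(\mathbb Eg_j(\zeta_j)^\kappa\big)^{1/\kappa}$$

for all nonnegative measurable $g_j$. Together with Hoeffding's lemma, this gives

$$\mathbb E[e^{t(F_l-\bar F_l)}\mid\tilde y]\le e^{t^2/(8m)}.$$

Hence $\mathbb E\max_l(F_l-\bar F_l)\le\sqrt{\log L/(2m)}$. Adding the two bounds proves (c). ∎

### A.3. Proof of Theorem 2

Constants $c,C>0$ depend only on $K$ and $\kappa_0$. Write $w=|W|$, $\tau_0=(\log p)^{-1/2}$ and $\operatorname{clip}(x)=\min(1,x_+)$. We may assume $\tau\le\tau_0/16$, since otherwise the bound is trivial.

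Define the *margins*

$$a_j^k=\min_{l\in W}|\hat\beta_j^{-k}(l)|,\qquad b_j^k=\min_{l\in W}\big(\lambda_{kl}-|\rho_j^k(l)|\big),\qquad b_j=\min_{0\le k\le K}b_j^k .$$

They are continuous and piecewise affine in $y$. Let $G_1$ be the $(r+1)$th smallest of the $b_j$, with $G_1=\infty$ if $r\ge p$. Set

$$G_2=\min_j\max_{1\le k\le K}\max(a_j^k,b_j^k),\qquad \chi=\operatorname{clip}\big(\min(G_1,G_2)/\tau-2\big).$$

The Lasso residual is 1-Lipschitz in $y$, so each $b_j^k$ is $C$-Lipschitz. On the open set $\Omega=\{G_1>0\}$, all active sets for $l\in W$ have size at most $r$. By the design assumption, the corresponding slacks and margins have gradients bounded by $C$ almost everywhere on $\Omega$. Since $\chi$ vanishes outside $\Omega$, we have $|\nabla\chi|\le C/\tau$.

**Lemma 2 (Small slacks).** *For $k\ge1$, $l\in W$ and $h>0$,*

$$\mathbb P(y\in\Omega,\ |\Delta_j^k(l)|\le h)\le Ch.\tag{2}$$

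*Moreover, $\mathbb P(\mathcal G,\ \chi<1)\le Cr(\tau/\tau_0)^K+1/p$.*

*Proof.* Fix $j$ and $l\in W$. Put $S^k=\hat\beta_j^{-k}(l)+\rho_j^k(l)$, so that $\Delta_j^k(l)=|S^k|-\lambda_{kl}$. Let $\Gamma=(X^{-k})^\top X^{-k}$, and let $A$ be the active set of fit $k$. Define a vector supported on $A\cup\{j\}$ by

$$\alpha=\Gamma_{AA}^{-1}e_j\ \text{ if }j\in A,\qquad \alpha=e_j-\Gamma_{AA}^{-1}\Gamma_{Aj}\ \text{ if }j\notin A.$$

The Karush–Kuhn–Tucker (KKT) conditions give $\nabla S^k=X^{-k}\alpha$ almost everywhere. The derivative of $S^k$ along the column $X_j$ is $\alpha^\top\Gamma e_j$. This equals $1$ in the first case and $\alpha^\top\Gamma\alpha$ in the second. It is thus nonnegative everywhere and at least $c$ on $\Omega$. Integrating along lines parallel to $X_j$ proves (2).

Now consider the $K$ orthogonal directions $X_j^1,\dots,X_j^K$, whose lengths lie in $[c,C]$. The derivative of $S^k$ along $X_j^k$ is zero. On $\Omega$ we have $|\alpha|\le C$, so for $i\ne k$ the derivative along $X_j^i$ is

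$$\alpha^\top(X^i)^\top X^ie_j=\frac{\alpha^\top\Gamma e_j}{K-1}+O(\eta_0).$$

The Jacobian of $(S^1,\dots,S^K)$ in these directions is therefore $\mathrm{diag}(x)(\mathbf 1\mathbf 1^\top-I)+O(\eta_0)$, with all $x_k\ge c$. Averages of such matrices have the same form, and their singular values are at least $c$ when $\eta_0$ is small. So, on a convex subset of $\Omega$ lying in a slice parallel to these directions, the map $(S^1,\dots,S^K)$ multiplies distances by at least $c$.

On $\mathcal G\cap\{\chi<1\}$ we have $G_1>\tau_0$, and hence $G_2<3\tau$. Some $j$ then has $a_j^k,b_j^k<3\tau$ for all $k\ge1$. By the third condition in $\mathcal G$, this implies the event

$$\mathcal D_j=\{G_1>\tau_0,\ |\Delta_j^k(l)|\le4\tau\text{ for all }k\ge1\}.$$

Tile each slice by cubes of diameter $c\tau_0$, small enough that every $b_i$ varies by at most $\tau_0/4$ on a cube. A cube that meets $\mathcal D_j$ lies in

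$$\mathcal D_j'=\{b_j\le\tau_0/2<G_1\}\subset\Omega.$$

Within that cube, $\mathcal D_j$ is covered by $2^K$ sets of diameter $C\tau$, one for each choice of signs of the $S^k$. On cubes within distance $C\sqrt{\log p}$ of the conditional mean, the Gaussian density varies by a bounded factor. The remaining cubes have total probability at most $p^{-2}$. Hence

$$\mathbb P(\mathcal D_j)\le C(\tau/\tau_0)^K\,\mathbb P(\mathcal D_j')+p^{-2}.$$

At most $r$ of the events $\mathcal D_j'$ occur at once, so summing over $j$ finishes the proof. ∎

We next construct the perturbations described after Theorem 2. For $t\ge0$, let

$$A_k(t)=\{j:a_j^k>t\},\qquad B_k(t)=\{j:b_j^k\le t\}.$$

For every $l\in W$, the active set of fit $k$ lies between these two sets. Define subspaces

$$
\mathcal L(t)=\sum_{k=1}^K\Big(\operatorname{col}X^{-k}_{B_k(t)}\ominus\operatorname{col}X^{-k}_{A_k(t)}\Big),\qquad
\mathcal L_0(t)=\operatorname{col}X_{B_0(t)},
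$$

where $\ominus$ denotes the orthogonal complement of the second space in the first. Both increase with $t$. Let $\Pi(t)$ and $\Pi_0(t)$ be the projections onto $\mathcal L(t)^\perp$ and $\mathcal L_0(t)^\perp$.

These projections jump as $y$ varies, so we average them over $t$. Put

$$\varsigma=(pw^2)^{-1},\qquad D=\tau^{-1}\log(1+1/\varsigma),\qquad \omega(t)=\varsigma(e^{D(t-\tau)}-1).$$

Then $\omega(\tau)=0$, $\omega(2\tau)=1$ and $\omega'=D(\omega+\varsigma)$. Define

$$M=\int_\tau^{2\tau}\Pi(t)\,\omega'(t)\,dt,\qquad M_0=\int_\tau^{2\tau}\Pi_0(t)\,\omega'(t)\,dt .$$

Both matrices lie between $0$ and $I$. Their ranges lie in $\mathcal L(\tau)^\perp$ and $\mathcal L_0(\tau)^\perp$ respectively.

**Lemma 3 (Averaged projections).** *The matrices $M$ and $M_0$ are Lipschitz in $y$. Almost everywhere on $\Omega$, for all fixed vectors $v$,*

$$\|\nabla(Mv)\|_F\le CD(|Mv|+\varsigma|v|),\tag{3}$$

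*and the same holds for $M_0$. On $\{\chi>0\}$, we have $M+M_0\succeq cI$.*

*Proof.* The projection $\Pi(t)$ is the same at two points unless $t$ lies between the values of some margin at those points. This proves Lipschitz continuity.

Near almost every $y$, the margins are affine and their ordering, among themselves and relative to $\tau$ and $2\tau$, is constant. Let $t_i$ be their distinct values in $(\tau,2\tau]$, and let $J_i$ be the drop of $\Pi(t)$ at $t_i$. The $J_i$ and $\Pi(2\tau)$ are locally constant projections with mutually orthogonal ranges, and

$$M=\Pi(2\tau)+\sum_i\omega(t_i)J_i.$$

Therefore

$$\|\nabla(Mv)\|_F^2=\sum_i\omega'(t_i)^2|J_iv|^2|\nabla t_i|^2\le CD^2\sum_i(\omega(t_i)+\varsigma)^2|J_iv|^2 .$$

This gives (3). The argument for $M_0$ is identical.

For the last claim, take $t=2\tau$ and omit it from the notation. When $\chi>0$, the union of the $B_k$ has at most $r$ elements, and every $j$ lies in $A_k\cup B_k^c$ for some $k\ge1$.

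Let $x=\sum_{k\ge1}X^{-k}\alpha_k\in\mathcal L$, where $\alpha_k$ is supported on $B_k$ and $(X^{-k}_{A_k})^\top X^{-k}\alpha_k=0$. Let $x_0=X\alpha\in\mathcal L_0$, with $\alpha$ supported on $B_0$, and put $h=|x-x_0|$. On fold $k$, the difference $x-x_0$ equals $X^k(\sum_i\alpha_i-\alpha_k-\alpha)$. The design assumption gives $|\sum_i\alpha_i-\alpha_k-\alpha|\le Ch$ for each $k$. Summing over $k$ and substituting back yields

$$|\alpha_k-\alpha/(K-1)|\le Ch.$$

The two constraints on $\alpha_k$ now give $|\alpha_{B_k^c}|\le Ch$ and $|(\Sigma\alpha)_{A_k}|\le C(h+\eta_0|\alpha|)$. Since the sets $A_k\cup B_k^c$ cover all coordinates,

$$\kappa_0^{-1}|\alpha|^2\le\alpha^\top\Sigma\alpha\le C|\alpha|(h+\eta_0|\alpha|).$$

For small $\eta_0$, this implies $|x_0|\le C|x-x_0|$. So no unit vector lies within a small constant distance of both $\mathcal L$ and $\mathcal L_0$. Hence $M+M_0\succeq\Pi(2\tau)+\Pi_0(2\tau)\succeq cI$. ∎

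The next lemma lets us integrate by parts inside cells at a cost that does not depend on their number.

**Lemma 4 (Fields tangent to nearby faces).** *Let finitely many disjoint open polyhedra $P=\bigcap_i\{h_i>0\}$ cover $\mathbb R^n$ up to a null set. Attach a linear subspace $H_P$ to each, and call the sets $P\cap(y+H_P)$ leaves. Let $Z$ be a measurable field that, on each leaf, is Lipschitz, takes values in $H_P$, and satisfies $Z\cdot\nabla h_i=0$ wherever $h_i<\tau$. Suppose $|Z|+\|\nabla Z\|_F\le B$ almost everywhere, with derivatives taken within leaves. Then every test function $f$ satisfies*

$$|\mathbb E[Z\cdot\nabla f]|\le B(\mathbb Ef^2)^{1/2}.$$

*Proof.* Work on an affine space $y+H_P$ with its conditional Gaussian law, and write $\delta(Y)=Y\cdot(y-\mu)-\operatorname{div}Y$. For bounded Lipschitz fields $Y$, the first- and second-order Stein identities (see Bellec and Zhang, 2021) state that

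$$\mathbb E[Y\cdot\nabla f]=\mathbb E[f\delta(Y)],\qquad \mathbb E\,\delta(Y)^2=\mathbb E|Y|^2+\mathbb E\operatorname{tr}[(\nabla Y)^2].$$

Take $Y=\zeta Z$ with $\zeta=\prod_i\operatorname{clip}(h_i/h)$ and $h<\tau$, extended by zero outside the leaf. The gradient $\nabla\zeta$ is a combination of those $\nabla h_i$ for which $h_i<\tau$. For these indices, $Z\cdot\nabla h_i$ vanishes in a neighborhood. Thus $\nabla\zeta^\top Z=0$ and $\nabla\zeta^\top\nabla Z=0$, where $\nabla Z$ is the Jacobian.

Since $\nabla Y=\zeta\nabla Z+Z\nabla\zeta^\top$, it follows that $\operatorname{tr}[(\nabla Y)^2]=\zeta^2\operatorname{tr}[(\nabla Z)^2]$. So $\mathbb E\,\delta(Y)^2$ is at most $B^2$ times the conditional probability of the leaf. Integrate over leaves, sum over $P$, apply the Cauchy–Schwarz inequality, and let $h\to0$. ∎

Relabel $W$, in order, as $\{1,\dots,w\}$. Let $\hat l_W$ be the smallest minimizer of $Err$ over $W$. For $\nu>0$, put

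$$\vartheta_{l,l'}=\operatorname{clip}\Big(\frac{Err(l')-Err(l)}\nu+1\{l'>l\}\Big),\qquad f_l=\prod_{l'\in W\setminus\{l\}}\vartheta_{l,l'} .$$

These are test functions, and $f_l\to1\{\hat l_W=l\}$ pointwise as $\nu\to0$.

The next lemma charges each face of a CV region to the probability lying beyond it. This idea comes from Nazarov's (2003) bounds on the Gaussian perimeter of convex sets.

**Lemma 5 (Perimeter of the CV regions).**

$$\limsup_{\nu\to0}\ \sum_{l\in W}\mathbb E\big[\chi|M\nabla f_l|\big]\le CDw\log(2w).$$

*Proof. Step 1: leaves.* Let $P$ be a polyhedron on which the sign patterns of all training fits with $l\in W$ are fixed. Its constraint functions are the signed active coefficients and the quantities $\lambda_{kl}\pm\rho_j^k(l)$ for inactive $j$. Take $H_P=\mathcal L(0)^\perp$, which is constant on $P$.

Let $y\in P$ and $v\perp\mathcal L(t)$. The projection of $v$ onto $\operatorname{col}X^{-k}_{B_k(t)}$ equals $X^{-k}\alpha_k$ for some $\alpha_k$ supported on $A_k(t)$. By the KKT conditions, for every $l\in W$,

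$$\partial_v\hat\beta^{-k}(l)=\alpha_k,\qquad \partial_v\rho_j^k(l)=0\quad\text{for }j\in B_k(t).\tag{4}$$

With $t=\tau$, (4) shows that any field with values in the range of $M$ satisfies the tangency condition of Lemma 4. With $t=0$, it shows that $\hat\beta^{-k}(l)-\hat\beta^{-k}(l')$ is constant on leaves. Hence

$$Err(l')-Err(l)=\sum_k\big\langle X^k(\hat\beta^{-k}(l)-\hat\beta^{-k}(l')),\ 2y^k-X^k(\hat\beta^{-k}(l)+\hat\beta^{-k}(l'))\big\rangle$$

is affine on each leaf.

*Step 2: one competitor at a time.* Fix $l$ and order the other indices by their distance from $l$. Denote the corresponding factors by $\vartheta_1,\vartheta_2,\dots$, and put $f^{(i)}=\vartheta_1\cdots\vartheta_i$, with $f^{(0)}=1$.

By Step 1, the gradient of $\vartheta_i$ within a leaf is $-\sigma_iv_i$, where $\sigma_i\ge0$ is a function and $v_i\in H_P$ is a unit vector that is constant on the leaf. If the difference of errors is constant on the leaf, set $v_i=0$ and $\sigma_i=0$. Define

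$$Z_i=\chi\,M\frac{Mv_i}{|Mv_i|+\varsigma}.$$

The derivative of $x\mapsto x/(|x|+\varsigma)$ has norm at most $1/(|x|+\varsigma)$. So (3) gives $|Z_i|+\|\nabla Z_i\|_F\le CD$. We also have $Z_i\cdot v_i\ge\chi(|Mv_i|-\varsigma)$, and $|Z_i\cdot x|\le\chi|Mx|$ for every $x$. Consequently

$$
\begin{aligned}
\chi|M\nabla f^{(i)}|
&\le\chi\vartheta_i|M\nabla f^{(i-1)}|+f^{(i-1)}Z_i\cdot\nabla(1-\vartheta_i)+\varsigma\chi\sigma_i\\
&\le\chi|M\nabla f^{(i-1)}|+Z_i\cdot\nabla(f^{(i-1)}-f^{(i)})+\varsigma\chi\sigma_i .
\end{aligned}
$$

The second line uses the product rule for $f^{(i-1)}(1-\vartheta_i)$. Summing over $i$ and applying Lemma 4,

$$\mathbb E[\chi|M\nabla f_l|]\le CD\sum_i\big(\mathbb E(f^{(i-1)}-f^{(i)})^2\big)^{1/2}+\varsigma\sum_i\mathbb E[\chi\sigma_i].\tag{5}$$

*Step 3: the last term.* Let $\zeta=\operatorname{clip}(\min|\Delta_j^k(l')|/h)$, with the minimum over $j$, $k\ge1$ and $l'\in W$. This function vanishes on the boundary of each $P$. Integration by parts on leaves gives

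$$\mathbb E[\chi\zeta\sigma_i]=\mathbb E[(1-\vartheta_i)\,\delta(\chi\zeta v_i)]\le\mathbb E|v_i\cdot(y-\mu)|+\mathbb E|\nabla(\chi\zeta)|.$$

The span of the $Kp$ vectors $X_j^k$ contains $\mathcal L(0)$ and the gradients of all differences of errors. It therefore contains $v_i$, so the first term is at most $\sqrt{Kp}$. By (2), the second term is at most $C/\tau+Cpw$. Letting $h\to0$ gives $\mathbb E[\chi\sigma_i]\le C(1/\tau+pw)$. Summed over $l$, the last term of (5) is at most $C(1/\tau+w)\le CDw$.

*Step 4: summing over competitors.* Say that $l'$ beats $l$ if it has smaller error, or equal error and a smaller index. As $\nu\to0$, $\mathbb E(f^{(i-1)}-f^{(i)})^2$ tends to the probability $p_{l,i}$ that competitor $i$ is the first to beat $l$.

Fix an integer $d\le w$. Two indices that are each unbeaten at distances less than $d$ must be at least $d$ apart. So there are at most $2w/d$ such indices. Hence the $p_{l,i}$ with competitor distance in $[d,2d)$ sum to at most $2w/d$. There are at most $2dw$ of them, so their square roots sum to at most $2w$. Summing over dyadic $d$ in (5) completes the proof. ∎

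**Completion of the proof of Theorem 2.** Since $|F_l|\le1$, and $\hat l=\hat l_W$ whenever $\hat l\in W$,

$$\mathcal E(m)\le\mathbb E[\chi F_{\hat l_W}]+3\,\mathbb P(\mathcal G^c)+\mathbb P(\mathcal G,\ \chi<1).\tag{6}$$

By Lemma 1,

$$\mathbb E[\chi F_{\hat l_W}]=\lim_{\nu\to0}\sum_{l\in W}\mathbb E[V_l\cdot\nabla(\chi f_l)].$$

On $\{\chi>0\}$, put $Y_l=(M+M_0)^{-1}V_l$. By Lemma 3, $|Y_l|\le C/\sqrt m$. Put $Z=\chi M_0Y_l$, with value zero where $\chi=0$. Then

$$V_l\cdot\nabla(\chi f_l)=f_lV_l\cdot\nabla\chi+\chi\,Y_l\cdot M\nabla f_l+Z\cdot\nabla f_l .$$

The first term is at most $C/(\tau\sqrt m)$. Lemma 5 controls the second.

For the third, apply Lemma 4 to the cells $Q$ of the final Lasso at index $l$, with $H_Q=(\operatorname{col}X_E)^\perp$. The active constraints of $Q$ depend only on the projection of $y$ onto $\operatorname{col}X_E$. The inactive constraints depend only on its projection onto $H_Q$. Since $u_j\in\operatorname{col}X_E$, the pairs $(T_j,I_j)$ are constant on leaves, and so is $V_l$.

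The field $Z$ is orthogonal to $X_j$ for every $j\in B_0(\tau)$, and $B_0(\tau)$ contains $E$. It therefore takes values in $H_Q$ and satisfies the tangency condition. Lemma 3 and the formula for the derivative of an inverse show that $Z$ is Lipschitz on leaves, with $|Z|+\|\nabla Z\|_F\le CD/\sqrt m$. Thus $|\mathbb E[Z\cdot\nabla f_l]|\le CD/\sqrt m$.

Summing the three terms over $l$,

$$\mathbb E[\chi F_{\hat l_W}]\le\frac{CDw\log(2w)}{\sqrt m}\le\frac{Cw\log^2(pw)}{\tau\sqrt m}.$$

Combining this with (6) and Lemma 2 proves the theorem. ∎

### A.4. Proof of Corollary 1

Here constants may also depend on $a$, $b$ and $g$. We write $x\lesssim x'$ for $x\le n^{o(1)}x'$, with a deterministic $o(1)$. The probabilistic statements below follow from standard Gaussian tail, binomial tail and singular value bounds. By a union bound, they hold simultaneously over folds, grid points and variables with probability at least $1-n^{-c}$.

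Let $q=(K-1)/K$ and $\xi=y-X\beta$. For a training set, put

$$\tilde X=X^{-k}/\sqrt q,\qquad \tilde\beta=\sqrt q\,\beta,\qquad t=\lambda/\sqrt q.$$

The rescaled fit $\hat b=\sqrt q\,\hat\beta^{-k}$ is the Lasso for $\tilde X$ at penalty $t$. This rescaling changes slacks and their differences by bounded factors. Write $h=\hat b-\tilde\beta$ and $\zeta=\tilde X^\top\xi$. Then $\zeta=(1+O(\sqrt{\log n/n}))Z$ with $Z\sim\mathcal N(0,I_p)$.

*Step 1: the soft-thresholding risk.* Let $R(t)=\mathbb E|\operatorname{soft}(\tilde\beta+Z,t)-\tilde\beta|^2$. Write $\phi$ and $\bar\Phi$ for the normal density and tail. Differentiation gives

$$R'(t)=-4p\int_t^\infty\bar\Phi+\sum_j\Psi(t,\tilde\beta_j),\qquad \Psi(t,x)=2\int_0^{|x|}u\{\phi(t-u)+\phi(t+u)\}\,du .$$

We have $0\le\Psi\le C(1+t)$ and $|\partial_t\Psi|\le C(1+t)$. Also $\Psi\ge ct$ when $|x|\ge t\ge1$. Put $\bar t=\sqrt{2\log p}$. Then $\sum_j\Psi(t,\tilde\beta_j)\asymp st$ on $[1,\bar t]$.

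Divide $(0,\bar t]$ according to the decreasing ratio $p\bar\Phi(t)/(st^2)$.

- Where the ratio exceeds a large constant, $R'\le-cs$.
- Where it is below a small constant, $R'\ge cs$. This range includes $[\bar t-1,\bar t]$.
- In between, $t\asymp\sqrt{\log n}$ and $R''=4p\bar\Phi(t)+O(st)\asymp s\log n$.

Beyond $\bar t$, the function $R$ can decrease by at most $C$. So $R$ has a unique minimizer $t_*$, with $p\bar\Phi(t_*)\asymp s\log n$, and

$$R(t)-R(t_*)\ge cs\min\{(t-t_*)^2,1\}.\tag{7}$$

Moreover $R(t_*)\asymp s\log n$. Indeed, each nonzero coordinate contributes at most $1+t_*^2$, each strong coordinate contributes at least $t_*^2/2$, and the zero coordinates contribute $O(s)$ in total.

*Step 2: sparse fits.* Define $t_1<t_*$ by $p\bar\Phi(t_1)=s\log^6n$. Let

$$J=\operatorname{supp}\beta\cup\{j:|\zeta_j|\ge t_1-1\}.$$

Then $|J|\lesssim s$. Every principal submatrix of $\tilde X^\top\tilde X-I$ of size at most $5|J|$ has norm at most some $\eta\lesssim\sqrt{s/n}$.

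Fix $t\ge t_1$ and let $\bar b=\operatorname{soft}(\tilde\beta+\zeta,t)$, which is supported on $J$. Among the sets $T\supset J$ of size $2|J|$, choose one for which the Lasso restricted to $T$ has the smallest objective. On $T$, the restricted solution satisfies

$$\hat b=\operatorname{soft}\big(\tilde\beta+\zeta+(I-\tilde X^\top\tilde X)h,\ t\big).$$

It follows that

$$|\hat b-\bar b|\le\eta|h|,\qquad |h|\le2|\bar b-\tilde\beta|\le Ct\sqrt{|J|}.\tag{8}$$

An active $j\in T\setminus J$ must satisfy $|((I-\tilde X^\top\tilde X)h)_j|\ge t-t_1+1\ge t/t_1$. There are at most $C\eta^2t_1^2|J|<|J|$ such indices, so some element of $T\setminus J$ is inactive. If a KKT condition failed outside $T$, exchanging that variable for the inactive one would lower the objective. The restricted solution is therefore the Lasso solution, and it satisfies (8).

*Step 3: coordinatewise control.* Let $t_1\le t\le2\bar t$, and put $S=\hat b+\tilde X^\top(y-\tilde X\hat b)$. Then

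$$S_j-\tilde\beta_j-\zeta_j=(1-|\tilde X_j|^2)h_j-\tilde X_j^\top\tilde X_{-j}h_{-j}.$$

Let $h^{(j)}$ be the error of the Lasso with column $j$ deleted and response $y-\tilde X_j\tilde\beta_j$. It is independent of $\tilde X_j$, and Step 2 applies to it. Hence $|\tilde X_j^\top\tilde X_{-j}h^{(j)}|\lesssim\sqrt{s/n}$.

Put $v=\tilde X_{-j}(h_{-j}-h^{(j)})$. This is the difference of two Lasso fits on $\tilde X_{-j}$ whose responses differ by $\tilde X_jh_j$. Firm nonexpansiveness gives $|v|^2\le|h_j||\tilde X_j^\top v|$. Sparsity gives $|\tilde X_j^\top v|\le2\eta|v|$. Together these yield $|\tilde X_j^\top v|\le4\eta^2|h_j|$. Since $|h_j|\le t+|S_j-\tilde\beta_j|$, we conclude that

$$\|S-\tilde\beta-\zeta\|_\infty\lesssim\sqrt{s/n}.\tag{9}$$

Steps 2 and 3 apply equally to the final fit, with $X$ and $\beta$ in place of $\tilde X$ and $\tilde\beta$, and with penalty $t/\sqrt q$.

*Step 4: locating the CV choice.* Conditioning on each training set gives

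$$(K-1)(Err-|\xi|^2)=\sum_k\Big\{|h^k|^2\big(1+O(\sqrt{\log n/n})\big)+O(|h^k|\sqrt{\log n})\Big\},\tag{10}$$

where $h^k$ is the rescaled error of fit $k$.

Suppose first that $t\ge t_1$. Gaussian concentration gives $|\operatorname{soft}(\tilde\beta+Z,t)-\tilde\beta|=\sqrt{R(t)}+O(\sqrt{\log n})$. Replacing $Z$ by $\zeta$ changes this by $o(1)$, since only coordinates in $J$ are affected. By (8), the right side of (10) is $KR(t)$ up to a relative error $\lesssim s^{-1/2}+\sqrt{s/n}\lesssim s^{-2\gamma}$.

Now suppose $t<t_1$. At least $cs\log^6n$ indices in $J$ have $|\zeta_j|\ge t_1+1/t_1$. For these, the KKT conditions force $|\tilde X_j^\top\tilde Xh|\ge1/t_1$. Hence $|\tilde Xh|^2\ge cs\log^5n$. The vector $h$ has at most $2n$ nonzero entries, and all such vectors satisfy $|\tilde Xh|^2\le C|h|^2\log n$. So $|h|^2\ge cs\log^4n\gg R(t_*)$, and by (10) no such $t$ is chosen.

Some grid point has $R(t)-R(t_*)\lesssim s^{1-2g}$. By (7), the chosen value $\hat t$ therefore satisfies

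$$|\hat t-t_*|\lesssim s^{-\min(\gamma,g)}.$$

*Step 5: applying Theorem 2.* Let $W$ consist of the grid points in this deterministic neighborhood of $t_*$, so that $|W|\lesssim s^{(g-\gamma)_+}$. The hypotheses allow us to choose

$$\tau=s^{-\varrho},\qquad \frac1K<\varrho<\min\Big\{\gamma,\ g,\ \frac12-(g-\gamma)_+\Big\}.$$

The rescaled slack is $|S_j|-t$. By (9), every variable counted in the second condition of $\mathcal G$ belongs to one of the $K+1$ sets $J$. That condition thus holds with a deterministic $r\lesssim s$. The third condition also follows from (9). The design assumption holds with $\Sigma=I$, and general position holds almost surely.

The final penalty is at most $\bar t/\sqrt q<1.6\sqrt{\log p}$, while $\|X^\top\xi\|_\infty\le2.1\sqrt{\log p}$. By (9), every strong variable is selected. So $|E|\ge s/2$, and the sparse eigenvalue bound gives $\kappa\le2$.

Markov's inequality turns these joint probability bounds into bounds conditional on $X$. Theorem 2 then gives

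$$\mathcal E(s/4)\lesssim n^{-c}+s^{(g-\gamma)_++\varrho-1/2}+s^{1-K\varrho},$$

and both powers of $s$ are negative. ∎

### A.5. Proof of Theorem 3

Let $H$ be an $N\times\sqrt N$ matrix with entries $\pm N^{-1/2}$, orthonormal columns and $H^\top\mathbf 1=0$. Normalized columns of a Hadamard matrix provide one. Put

$$X_\circ=\begin{pmatrix}I_N&H\\0&I_{\sqrt N}\end{pmatrix},\qquad \beta=\begin{pmatrix}N\mathbf 1\\0\end{pmatrix}.$$

Let $X$ consist of $K$ stacked copies of $X_\circ/\sqrt K$, one for each fold, and let $\mu=X\beta$. The eigenvalues of $X^\top X$ are $1$ and $(3\pm\sqrt5)/2$, so $\kappa\le9$.

The final Lasso and its pivots are those of the design $X_\circ$ with response $(y',y'')\sim\mathcal N(X_\circ\beta,I)$, the sum of the $K$ blocks of $y$ divided by $\sqrt K$. The KKT conditions are solved by

$$\hat\beta''=\operatorname{soft}(y'',\lambda),\qquad \hat\beta'=y'-\lambda\mathbf 1-H\hat\beta'',\tag{11}$$

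provided $\hat\beta'>0$. With probability tending to one, all entries of $\hat\beta'$ exceed $N/2$ throughout the grid. This proves the claim about effective size.

(a) Let $A$ be the active set among the last $\sqrt N$ variables, and put $x_a=\sqrt N(|y_a''|-\lambda)$ for $a\in A$. For $j\le N$,

$$u_j=(e_j,-H_{jA})/\nu,\qquad \nu=\sqrt{1+|A|/N}\in[1,\sqrt2].$$

Along $u_j$, the coefficient $a\in A$ reaches zero at distance $\nu x_a$, on one side only. The first $N$ coefficients change at rate at most $2$, so they stay positive within distance $N/4$.

Put $h=L^{-1/2}$, and let $\tilde y''$ be the noisy version of $y''$. The rule finds the first index $\hat a$ such that $\sqrt N(\tilde y''_{\hat a}-\lambda_l)\in[h,2h]$ for some $l$, and chooses that $l$. If there is none, it chooses $l=1$. Each index succeeds independently with probability of order $Lh/\sqrt N$. So $\hat a$ exists with probability at least $1-e^{-c\sqrt L}$.

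Given $\tilde y''$, we have $y''_{\hat a}-\tilde y''_{\hat a}=O_P(\varepsilon)=o_P(h/\sqrt N)$. Hence $\hat a\in A$ and $x_{\hat a}\le3h$ with probability tending to one.

Given $(\hat a,\hat l)$, each other $y_a''$ has density at most one, since it is conditioned only on an event of probability at least $1/2$. The probability that another $a\in A$ has $x_a<\sqrt h$ is therefore at most $2\sqrt h$.

Outside these exceptional events, for every $j\le N$, one endpoint of $I_j$ is within $5h$ of $T_j$ and the other is at least $\sqrt h$ away. Comparing normal densities on $[T_j-1,T_j+1]$ gives

$$\min(U_j,1-U_j)\le5\sqrt h\,\exp(2|T_j-\theta_j|+1).$$

Also $\sum_j(T_j-\theta_j)^2\le\kappa|y-\mu|^2=O_P(N)$. So all but $o_P(N)$ indices have $|T_j-\theta_j|\le\frac18\log(1/h)$. For those with $j\le N$, we get $\min(U_j,1-U_j)\le5eh^{1/4}\to0$. Their intervals eventually miss, and $\mathrm{FCP}\to1$.

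(b) Apply Theorem 2 with $\Sigma=X_\circ^\top X_\circ$, $r=p$, $W=\{1,\dots,L\}$ and $\tau=N^{-2/5}$. The design assumption holds exactly. Each training fit has the form (11), with the penalty and the noise variance multiplied by $K/(K-1)$.

The rows of $H$ have $\ell_1$ norm one. So, with probability tending to one, every training slack varies over the grid by at most $CL/\sqrt N\le\tau$. Thus $\mathbb P(\mathcal G^c)\to0$, and

$$\mathcal E(N/9)\le o(1)+CN^{-1/20}\log^2N+CN^{1-2K/5}(\log N)^{K/2}\to0,$$

since $K\ge3$. ∎
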